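Claude

*Autonomous unpublished manuscript*

*Mathematics*

# On Determining a Distribution from Expected Sample Quantiles at One Level: A Müntz Theorem for Almost Every Level

**ABSTRACT.** The transformed-moment approximant of order $\alpha$ to a quantile $Q(x)$ is the mean of one order statistic, whose rank is obtained by rounding $\alpha x$. For a given infinite set $A$ of orders, we ask whether these means, taken at a single level $x$, determine a distribution with finite mean. It is shown that for almost every $x$ they do so if and only if $\sum_{\alpha\in A}1/\alpha=\infty$. Necessity holds at every level. Sufficiency follows from an explicit condition on the oscillation of the rounding errors, and it can fail at rational levels. Under the same condition, the upper exponential rate of the difference between the approximants of two distributions is found exactly. As examples, sets of positive upper density are determining at every irrational level, and prime sample sizes are determining at every level except $1/2$.

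**Key words:** quantile function, transformed moments, expected order statistics, Müntz theorem

Let $F$ be a distribution function (*df*) with finite mean and quantile function $Q(t)=Q_F(t)=\inf\{v:F(v)\ge t\}$. Its transformed moments are $m^+(i,F)=\int_0^1Q(t)t^i\,dt$. For continuous $F$ they equal $\int vF(v)^i\,dF(v)$. Continuing [1], Sborshchikovi [2] approximated $Q(x)$, $0<x<1$, by

$$Q_\alpha^+(x;F)=\frac{(\alpha+1)!}{r!}\sum_{i=0}^{\alpha-r}\frac{(-1)^i\,m^+(r+i,F)}{i!\,(\alpha-r-i)!},$$

where $r=r_\alpha$ is $\alpha x$ rounded to an integer. We take $r_\alpha=\lfloor\alpha x+1/2\rfloor$. By the binomial formula,

$$Q_\alpha^+(x;F)=(\alpha+1)\binom{\alpha}{r}\int_0^1Q(t)\,t^r(1-t)^{\alpha-r}dt=\mathbb E X_{r+1:\alpha+1}, \tag{1}$$

which is the mean of a sample quantile from $\alpha+1$ observations. In [2] the rounding error

$$s_\alpha=r_\alpha-\alpha x$$

appears as an oscillating term in the bias of (1).

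It is a classical problem to decide which expected order statistics determine $F$; see the review [3]. The whole array does [4]. So do the expected maxima [5], or one arbitrary order statistic from *every* sample size [6]. Other sufficient families are given in [7]. For a fixed rank, counted from either end, Müntz's theorem allows any set of sample sizes with a divergent sum of reciprocals [3, 8, 9].

When the rank is proportional to the sample size, the reduction to powers of one monotone function is lost. Müntz's condition is then no longer sufficient in general: all distributions symmetric about zero have the same expected medians in samples of odd size. We are not aware of a published criterion for one such rank along a sparse set of sample sizes.

This note shows that Müntz's condition is nevertheless the exact criterion at almost every level, and that the reason is the rounding error. Without rounding, even all orders together fail to determine $F$ (Example 1).

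Throughout, $A=\{\alpha_1<\alpha_2<\dots\}$ is an infinite set of positive integers. We call $A$ *determining at $x$* if two *df*s with finite means coincide whenever $Q_\alpha^+(x;F)=Q_\alpha^+(x;G)$ for all $\alpha\in A$. A set of positive integers is *thin* if the sum of its reciprocals is finite. The distance from $v$ to the nearest integer is $\langle v\rangle$, and $c,C$ are positive constants that may change from line to line.

Three standard facts will be used.

**(a) Riesz representation** [10]. If $V\le0$ is subharmonic in $\operatorname{Re}z>0$ and $V\not\equiv-\infty$, then

$$V(z)=-\sigma\operatorname{Re}z-\int g(z,\zeta)\,d\mu(\zeta)-\int_{\mathbb R}\frac{\operatorname{Re}z}{|z-i\eta|^2}\,d\rho(\eta),\qquad g(z,\zeta)=\log\left|\frac{z+\bar\zeta}{z-\zeta}\right|.$$

Here $\sigma\ge0$, and $\mu,\rho$ are positive measures with $\int\frac{\operatorname{Re}\zeta}{1+|\zeta|^2}d\mu<\infty$ and $\int\frac{d\rho}{1+\eta^2}<\infty$.

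**(b) Kolmogorov's inequality** [11, Ch. III]. If $\mu$ is a finite positive measure on $\{\operatorname{Im}\zeta\ge1\}$ or on $\{\operatorname{Im}\zeta\le-1\}$, then the real $\xi$ with $|\int(\xi-\zeta)^{-1}d\mu(\zeta)|>\varepsilon$ form a set of length at most $C\|\mu\|/\varepsilon$. Indeed, the imaginary part of the integral has $L^1$-norm $\pi\|\mu\|$, and the real part is, up to sign, its Hilbert transform.

**(c) Paley–Wiener theorem.** If the Laplace transform of a finite complex measure on $[0,\infty)$ is $O(e^{-\sigma\operatorname{Re}z})$ in $\operatorname{Re}z>0$, then the measure vanishes on $[0,\sigma)$.

## Results

In this section the ranks $0\le r_\alpha\le\alpha$ may be any integers with $|s_\alpha|\le S$ for some constant $S$. Thus the particular rounding convention does not matter. Define the weighted variation of the rounding errors,

$$W(A,x)=\sum_{j\ge1}\frac{|s_{\alpha_{j+1}}-s_{\alpha_j}|}{\alpha_{j+1}}\ \ge\ \sum_{j\ge1}\frac{\langle(\alpha_{j+1}-\alpha_j)x\rangle}{\alpha_{j+1}}. \tag{2}$$

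For $F\ne G$ put

$$K(x,t)=x\log\frac xt+(1-x)\log\frac{1-x}{1-t},\qquad \tau=\inf\{K(x,t):Q_F(t)\ne Q_G(t)\}<\infty .$$

**Theorem 1.** *Let $0<x<1$ and $W(A,x)=\infty$. If $F\ne G$ have finite means, then*

$$\limsup_{\alpha\to\infty,\ \alpha\in A}\ \frac1\alpha\log\left|Q_\alpha^+(x;F)-Q_\alpha^+(x;G)\right|=-\tau. \tag{3}$$

*In particular, $A$ is determining at $x$.*

Under this condition, agreement up to $O(e^{-c\alpha})$ along $A$ already forces $Q_F=Q_G$ on the whole interval $\{t:K(x,t)<c\}$. The analogue for power moments is the theorem on bounded moments [12].

We begin with a change of variable. Let

$$y=\log\frac{t(1-x)}{(1-t)x},\qquad \Phi(y)=\log(1-x+xe^y)-xy=K(x,t).$$

The function $\Phi$ is strictly convex, satisfies $\Phi(0)=\Phi'(0)=0<\Phi''(0)$, and grows linearly at $\pm\infty$. Moreover,

$$t^{r}(1-t)^{\alpha-r}=x^{r}(1-x)^{\alpha-r}e^{-\alpha\Phi(y)+s_\alpha y}.$$

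Let $\nu_0$ be the image of $(Q_F-Q_G)\,dt$ under $t\mapsto y$. Choose an integer $\alpha_0$ so large that $d\nu=e^{-\alpha_0\Phi}d\nu_0$ satisfies $M:=\int e^{(S+2)|y|}d|\nu|<\infty$. Quantile functions are left-continuous, so $\nu\neq0$ and $\tau$ is the minimum of $\Phi$ on the support of $\nu$. Put

$$u(z,s)=\int e^{-z\Phi(y)+sy}d\nu(y),\qquad \operatorname{Re}z>0,\quad|\operatorname{Re}s|<S+2.$$

Then $|u(z,s)|\le Me^{-\tau\operatorname{Re}z}$. By (1) and Stirling's formula, for $\alpha>\alpha_0$,

$$Q_\alpha^+(x;F)-Q_\alpha^+(x;G)=c_\alpha\,u(\alpha-\alpha_0,s_\alpha),\qquad c_\alpha\asymp\sqrt\alpha. \tag{4}$$

Two lemmas will show that, outside a thin set of integers $n$, the function $u(n,\cdot)$ has at most one zero in $[-S-1,S+1]$. The first is a vector-valued relative of the Ahlfors–Heins theorem [13] and of the logarithmic derivative estimates of Macintyre and Fuchs [14].

**Lemma 1.** *Let $T\not\equiv0$ be a bounded holomorphic function in $\operatorname{Re}z>0$ with values in a complex Banach space. There is $\sigma\ge0$ such that $e^{\sigma z}T(z)$ is bounded and, for each $\varepsilon>0$, all positive integers $n$ outside a thin set satisfy*

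$$\|T(n)\|\ge e^{-(\sigma+\varepsilon)n},\qquad\|T'(n)+\sigma T(n)\|\le\varepsilon\|T(n)\|. \tag{5}$$

**Proof.** We may assume $\|T\|\le1$. Apply (a) to the subharmonic function $\log\|T\|$. With the resulting $\sigma$, put $U(z)=e^{\sigma z}T(z)$ and $V=\log\|U\|\le0$. Fix $R>1$ so that $e/(R-1)\le\min(1,\varepsilon)/2$.

Let $N$ run through the powers of $2$, and put $\Omega_N=\{|z-2N|<3N/2\}$ and $m_N=\mu(\Omega_N)$. These discs have bounded overlap, so (a) gives $\sum_Nm_N/N<\infty$. Write

$$-V(z)=\int_{\Omega_N}g(z,\zeta)\,d\mu(\zeta)+h_N(z),$$

where $h_N\ge0$ is harmonic in $\Omega_N$. For $\zeta\notin\Omega_N$,

$$g(2N,\zeta)\le\frac{4N\operatorname{Re}\zeta}{|2N-\zeta|^2}\le\frac{CN\operatorname{Re}\zeta}{N^2+|\zeta|^2}.$$

Dominated convergence, applied to $\mu$ and $\rho$, gives $h_N(2N)=o(N)$. By Harnack's inequality, $h_N=o(N)$ and $|\nabla h_N|=o(1)$ on $|z-2N|\le5N/4$. On the same disc the gradient of $\int_{\Omega_N}\log|z+\bar\zeta|\,d\mu$ is $O(m_N/N)=o(1)$. Hence

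$$V(\xi+w)-V(\xi)\le\int_{\Omega_N}\log\frac{|\xi+w-\zeta|}{|\xi-\zeta|}\,d\mu(\zeta)+o(1), \tag{6}$$

uniformly for complex $|w|\le R$ and for $\xi\in[N,2N]$ with $U(\xi)\ne0$.

Put $\zeta^*=\zeta\pm i$, with the upper sign when $\operatorname{Im}\zeta\ge0$. Since $\log|1+v|\le\operatorname{Re}v+|v|^2/2$, the integrand in (6) is at most

$$\operatorname{Re}\frac{w\pm i}{\xi-\zeta^*}+\frac{(R+1)^2}{2|\xi-\zeta^*|^2}+\log\frac{|\xi-\zeta^*|}{|\xi-\zeta|}.$$

The last two terms are nonnegative, and their integrals over $\xi\in\mathbb R$ are at most $\pi(R+1)^2/2$ and $\pi$. Apply Markov's inequality to them, and apply (b) to the first term, separately for each sign. It follows that the integral in (6) is at most $1/2$ for all $|w|\le R$, unless $\xi$ lies in a set of length $O(m_N)$.

Also, $\int_N^{2N}g(\xi,\zeta)\,d\xi\le CN$ for $\zeta\in\Omega_N$. So $\int_{\Omega_N}g(\xi,\zeta)\,d\mu\le\varepsilon N/4$ outside another set of length $O(m_N)$. Let $E_N$ be the union of the two sets. For large $N$ and $\xi\in[N,2N]\setminus E_N$ we obtain

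$$\|U(\xi)\|\ge e^{-\varepsilon N/2},\qquad\sup_{|w|\le R}\|U(\xi+w)\|\le e\,\|U(\xi)\|.$$

Cauchy's estimate gives $\|U'\|\le\frac12\min(1,\varepsilon)\|U(\xi)\|$ on $[\xi-1,\xi+1]$, and therefore $\|U\|\ge\|U(\xi)\|/2$ there. Thus, for large $N$, an integer $n\in[N,2N)$ satisfies (5) unless $[n,n+1]\subset E_N$. There are $O(m_N)$ such exceptions, and $\sum_Nm_N/N<\infty$. ∎

Let $I=[-S-1,S+1]$. For $s,s'\in I$ put

$$D_n(s,s')=\frac{u(n,s')-u(n,s)}{s'-s},$$

interpreted as $\partial_su(n,s)$ when $s'=s$.

**Lemma 2.** *For each $\varepsilon>0$, all positive integers $n$ outside a thin set satisfy*

$$|u(n,s)|+|D_n(s,s')|\ge e^{-(\tau+\varepsilon)n}\qquad\text{for all } s,s'\in I. \tag{7}$$

**Proof.** The function $\Phi$ is holomorphic in $|\operatorname{Im}y|<\pi$, and $\operatorname{Re}\Phi\to\infty$ as $|\operatorname{Re}y|\to\infty$ within $|\operatorname{Im}y|\le1$. So we can choose $0<\delta<1$ such that all zeros of $\Phi-\tau$ in $|\operatorname{Im}y|\le\delta$ are real. They are two simple zeros $y_-<0<y_+$ if $\tau>0$, and a double zero at $0$ if $\tau=0$.

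Let $\mathcal H$ be the Banach space of holomorphic functions in $|\operatorname{Im}y|<\delta$ with finite norm $\|\psi\|=\sup|\psi(y)|e^{-(S+2)|\operatorname{Re}y|}$. The formula

$$T(z)\psi=\int\psi(y)e^{-z\Phi(y)}d\nu(y)$$

defines a holomorphic function in $\operatorname{Re}z>0$ with values in $\mathcal H^*$, and $\|T(z)\|\le Me^{-\tau\operatorname{Re}z}$. All functions $e^{i\omega y}$, $\omega\in\mathbb R$, belong to $\mathcal H$, so $T\not\equiv0$.

The number $\sigma$ of Lemma 1 equals $\tau$. Indeed, the first inequality in (5) gives $\sigma\ge\tau$. Conversely, apply (c) to the image of $e^{i\omega y}d\nu$ under $\Phi$. It gives $\int_{\{\Phi<\sigma\}}e^{i\omega y}d\nu=0$ for every $\omega$. Hence $\nu$ vanishes on $\{\Phi<\sigma\}$, and $\sigma\le\tau$.

For $s,s'\in I$ consider

$$e_1(y)=e^{sy},\qquad e_2(y)=e^{sy}\int_0^ye^{(s'-s)w}dw.$$

Their norms in $\mathcal H$ are bounded uniformly in $s,s'$, and $T(n)e_1=u(n,s)$, $T(n)e_2=D_n(s,s')$. If $\tau>0$, the determinant of their values at $y_\pm$ is

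$$e^{s(y_-+y_+)}\int_{y_-}^{y_+}e^{(s'-s)w}dw\ge c.$$

If $\tau=0$, their Wronskian at $0$ equals $1$. In both cases, interpolation at the zeros of $\Phi-\tau$ represents every $\psi\in\mathcal H$ as

$$\psi=c_1e_1+c_2e_2+(\Phi-\tau)\chi,\qquad|c_1|+|c_2|+\|\chi\|\le C\|\psi\|,$$

with $C$ independent of $s,s'$. To bound $\chi$, use that $|\Phi-\tau|$ is bounded below outside small discs about its zeros, and use the maximum principle inside them.

Since $T(n)[(\Phi-\tau)\chi]=-(T'(n)+\tau T(n))\chi$, we get

$$\|T(n)\|\le C\big(|u(n,s)|+|D_n(s,s')|\big)+C\|T'(n)+\tau T(n)\|.$$

Apply (5) with $\min\{\varepsilon/2,1/(2C)\}$ in place of $\varepsilon$. The last term is absorbed by the left side, and (7) follows for all large $n$ outside a thin set. ∎

**Proof of Theorem 1.** By (4), the left side of (3) is at most $-\tau$. Suppose that it is smaller. Write $n_j=\alpha_j-\alpha_0$, and abbreviate $s_{\alpha_j}$ to $s_j$. After discarding finitely many indices, there is $\varepsilon>0$ such that for all $j$

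$$n_j\ge1,\qquad|u(n_j,s_j)|\le e^{-(\tau+2\varepsilon)n_j},\qquad\eta_j:=2e^{-\varepsilon n_j}<\tfrac12. \tag{8}$$

We shall bound $W(A,x)$ by counting level crossings, as in Banach's formula for the total variation.

The holomorphic function $u(1,\cdot)$ is not identically zero, because on the imaginary axis it is the Fourier transform of a nonzero measure. Consequently

$$L(s)=\tfrac12\log\big(M/|u(1,s)|\big)$$

is integrable on $I$. Suppose $L(s)<\infty$, and let $\zeta$ run through the real zeros of $u(\cdot,s)$ that exceed $1$. Division by Blaschke factors gives $|u(1,s)|\le M\prod\frac{\zeta-1}{\zeta+1}$, whence

$$\sum_\zeta\frac1\zeta\le L(s). \tag{9}$$

Fix $s^*\in(S+\frac12,S+1)$ with $L(s^*)<\infty$.

Call $j$ *regular* if (7) holds for $n=n_j$. For such $j$, (7) and (8) give $|D_{n_j}(s_j,s)|\ge\frac12e^{-(\tau+\varepsilon)n_j}$ for all $s\in I$. In particular, this continuous real function of $s$ has constant sign. In the identity

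$$u(n_j,s)=u(n_j,s_j)+(s-s_j)D_{n_j}(s_j,s)$$

the second term dominates when $|s-s_j|>\eta_j$. Since $s^*-s_j>\eta_j$, it follows that

$$\operatorname{sign}\big[u(n_j,s)\,u(n_j,s^*)\big]=\operatorname{sign}(s-s_j)\qquad\text{for } s\in I,\ |s-s_j|>\eta_j. \tag{10}$$

Let $j$ and $j+1$ both be regular. Denote by $J_j$ the set of points between $s_j$ and $s_{j+1}$ at distance more than $\eta_j$ from each. Its length is at least $|s_{j+1}-s_j|-2\eta_j$. For $s\in J_j$, (10) shows that $u(z,s)u(z,s^*)$ has opposite signs at $z=n_j$ and $z=n_{j+1}$. So one of its factors vanishes in $(n_j,n_{j+1})$.

These intervals are disjoint. By (9), for almost every $s\in I$,

$$\sum_{j,\,j+1\ \text{regular}}\frac{\mathbf 1_{J_j}(s)}{n_{j+1}}\le L(s)+L(s^*).$$

Integrating over $I$ and using $\sum\eta_j<\infty$, we find that these indices contribute a finite amount to $W(A,x)$. The other indices contribute at most $4S\sum_{j\ \text{not regular}}1/n_j$, which is finite by Lemma 2. This contradicts $W(A,x)=\infty$. ∎

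We now turn to necessity.

**Theorem 2.** *Let $A$ be thin and $0<x<1$. There is a nonzero Lipschitz function $f$ with compact support in $(0,1)$ such that*

$$\int_0^1f(t)\,t^{r_\alpha}(1-t)^{\alpha-r_\alpha}dt=0\qquad\text{for all }\alpha\in A. \tag{11}$$

*Consequently, for every $F$ with finite mean and bounded density there is $G\neq F$ with finite mean such that $Q_\alpha^+(x;F)=Q_\alpha^+(x;G)$ for all $\alpha\in A$.*

The proof combines a count of sign changes, in the spirit of Avendaño's bound for real roots [15], with a coefficient estimate of Clarkson–Erdős type [16].

**Proof.** Put $a_j=r_{\alpha_j}$, $b_j=\alpha_j-a_j$ and $p_j=t^{a_j}(1-t)^{b_j}$. We shall construct infinitely many linearly independent solutions, so finitely many of the conditions (11) may be ignored. We may therefore assume that $a_j\ge1$ and $\gamma a_j-b_j\ge1$ for all $j$, with a fixed positive integer $\gamma$. Note that $\sum1/a_j<\infty$.

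Let $\theta=t(1-t)^\gamma$ and $B=1/(1-t)$. Near $t=0$, both $t$ and $B$ are holomorphic functions of $\theta$ in a small disc $|\theta|<\theta_0$. Since $B-1=\theta B^{\gamma+1}$, we have

$$p_j=\theta^{a_j}B^{\gamma a_j-b_j},\qquad B^h=1+\theta\sum_{i=1}^hB^{i+\gamma}\quad(h\ge1). \tag{12}$$

*Step 1: sign changes.* Let $P$ be a finite real combination of the $p_j$, and expand it as $P=\sum_{a\ge1}d_a\theta^a$. Put $k(a)=\#\{j:a_j\le a\}$. We claim that $d_1,\dots,d_a$ has at most $2k(a)$ sign changes, zeros being ignored.

We show by induction that the terms of $P$ with $a_j\le a$ add up to a finite sum

$$\sum_{i<a}d_i\theta^i+\theta^a\sum_{h\ge1}w_hB^h, \tag{13}$$

where the list $(d_1,\dots,d_{a-1},w_1,w_2,\dots)$ has at most $2k(a)$ sign changes. This is clear for $a=1$. Put $w_i'=\sum_{h\ge i}w_h$. By (12), the expression (13) equals

$$\sum_{i<a}d_i\theta^i+w_1'\theta^a+\theta^{a+1}\sum_{i\ge1}w_i'B^{i+\gamma}.$$

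In particular, $d_a=w_1'$. One passes from $w$ to $w'$ by adding to each entry its right neighbour, working from right to left. Such an operation does not increase the number of sign changes of the whole list. This gives the claim for $d_1,\dots,d_a$.

Repeating the entry $w_1'$ and inserting $\gamma$ zeros creates no sign change. Each term with $a_j=a+1$ then alters one entry, and so adds at most two sign changes. This completes the induction. Only the terms present in $P$ add sign changes, so the full sequence $(d_a)$ has finitely many.

*Step 2: a coefficient estimate.* Mark the point $a-\frac12$ whenever $d_a\ne0$ has sign opposite to the preceding nonzero coefficient. Let $\lambda_1<\dots<\lambda_m$ be the marks. Let $\ell_1\le\ell_2\le\dots$ list the numbers $a_j-\frac12$, twice for each $j$. By Step 1, $\lambda_i\ge\ell_i$. Also $\Lambda=\sum1/\ell_i<\infty$.

Put $\Pi(z)=\prod_i(1-z/\lambda_i)$. All nonzero numbers $d_a\Pi(a)$ have the same sign. A factor of $|\Pi(a)|$ with $\lambda_i>2a$ is at least $e^{-2a/\lambda_i}$. A factor with $\lambda_i<2a$ is at least $|\lambda_i-a|/(2a)$, a number smaller than one. Since the marks are distinct half-integers,

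$$|\Pi(a)|\ge e^{-2a\Lambda}\prod_{i=1}^a\left(\frac{i-1/2}{2a}\right)^2\ge\kappa^a,\qquad\kappa=e^{-2\Lambda}(4e)^{-2}.$$

From now on we use the variable $v=\log\theta$. Convolve the uniform densities on $[-2/\ell_i,2/\ell_i]$, $i\ge1$, with three uniform densities on $[-1,1]$. Translate the result to obtain a density $\psi$ supported in an interval $[v_1,v_2]$ with $v_2<\log\theta_0$. It does not depend on $P$. The elementary inequality $|\sin 2w|/|2w|\le(1+w^2)^{-1/2}$ gives

$$|\hat\psi(\omega)|\le\min(1,|\omega|^{-3})\prod_i(1+\omega^2/\ell_i^2)^{-1/2}.$$

Thus $\psi$ is smooth, and $\chi=\Pi(-d/dv)\psi$ satisfies $|\hat\chi(\omega)|\le\min(1,|\omega|^{-3})$. By Fourier inversion, $\chi$ belongs to the set $\mathcal L$ of real $1$-Lipschitz functions that vanish outside $[v_1,v_2]$. Integration by parts yields

$$\left|\int P\chi\,dv\right|=\sum_a|d_a\Pi(a)|\int e^{av}\psi\,dv\ge\sum_a|d_a|(\kappa e^{v_1})^a\ge\sup_{v\le v_1+\log\kappa}|P|. \tag{14}$$

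*Step 3: construction of $f$.* Let $\chi_0$ be any real Lipschitz function with compact support in $(-\infty,v_1+\log\kappa)$ and $\int|\chi_0|\,dv\le1$. By (14), every $P$ satisfies

$$\left|\int P\chi_0\,dv\right|\le\max_{\chi\in\mathcal L}\left|\int P\chi\,dv\right|.$$

The set $\mathcal L$ is convex, symmetric and compact in the sup-norm. By separation in $\mathbb R^N$, for each $N$ some element of $\mathcal L$ has the same integrals as $\chi_0$ against $p_1,\dots,p_N$. By compactness, a single $\chi_1\in\mathcal L$ serves for all $j$.

The function $f=(\chi_0-\chi_1)\,dv/dt$, extended by zero, is Lipschitz, has compact support in $(0,1)$, and satisfies (11). The support of $\chi_0$ is disjoint from $[v_1,v_2]$, so linearly independent choices of $\chi_0$ give linearly independent functions $f$.

Finally, if $F$ has a bounded density, then $Q(t')-Q(t)\ge c(t'-t)$ for $t<t'$. Hence $Q+\varepsilon f$ is an integrable quantile function for small $\varepsilon>0$, and (1) completes the proof. ∎

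Together, the two theorems give the announced criterion.

**Theorem 3.** *For an infinite set $A$ of positive integers the following statements are equivalent:*

(i) $\sum_{\alpha\in A}1/\alpha=\infty$;

(ii) *$A$ is determining at some level $x\in(0,1)$;*

(iii) *$A$ is determining at every $x\in(0,1)$ outside a set, depending on $A$, of Lebesgue measure zero and of the first category.*

**Proof.** Clearly (iii) implies (ii), and (ii) implies (i) by Theorem 2.

Assume (i). We use the argument of the Denjoy–Luzin theorem [17, Ch. VI]. For a positive integer $k$, let $E$ be the closed set of $x\in[0,1]$ at which the last series in (2) is at most $k$, and let $|E|$ be its length. For every positive integer $d$, the set $\{x\in[0,1]:\langle dx\rangle\le\eta\}$ has length $2\eta$ when $0\le\eta\le1/2$. So the integral of $\langle dx\rangle$ over $E$ is at least $|E|^2/4$. Integrating the series over $E$ gives

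$$k|E|\ge\frac{|E|^2}4\sum_{j\le N}\frac1{\alpha_{j+1}}\qquad\text{for every }N.$$

Hence $|E|=0$, and $E$, being closed, is nowhere dense. Outside the union of these sets over $k$ we have $W(A,x)=\infty$, and Theorem 1 applies. ∎

The uniqueness argument uses only the integrability of $Q_F-Q_G$. By duality, it therefore also gives a Müntz theorem for Bernstein basis polynomials. For a given $A$, almost every $x$ and $1\le p<\infty$, the functions $t^{r_\alpha}(1-t)^{\alpha-r_\alpha}$, $\alpha\in A$, span a dense subspace of $L^p(0,1)$ if and only if (i) holds.

## Examples

Here $r_\alpha=\lfloor\alpha x+1/2\rfloor$ unless stated otherwise.

**Example 1 (constant rounding error and rational levels).** Suppose that $s_\alpha=s$ for all but finitely many $\alpha\in A$. For every smooth $h$ with compact support in $(0,\infty)$, the measure $e^{-sy}h(\Phi(y))\Phi'(y)\,dy$ annihilates all the functions $e^{-\alpha\Phi+sy}$. These measures form an infinite-dimensional space, so the finitely many remaining conditions can also be met. Perturbing a quantile function as in Theorem 2 shows that $A$ is not determining.

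This applies when $x=p/q$ and $A$ lies eventually in one residue class modulo $q$. Hence the exceptional set in Theorem 3 cannot be dropped. It also applies to the integral in (1) with the unrounded value $r=(\alpha+2)x-1$, which is the functional behind the Harrell–Davis estimator [18]. At one level, that functional does not determine $F$ even when all orders are known.

On the other hand, suppose that $s_\alpha$ takes two different values $s,s'$, each on a subset of $A$ that is not thin. Then $A$ is determining. Otherwise (9), applied also at other base points in place of $1$, would force $u(\cdot,s)\equiv u(\cdot,s')\equiv0$, contrary to Lemma 2.

**Example 2 (dense sets of orders).** Suppose that $A$ has $k+1\ge2$ elements in $[N,2N)$. At least half of the $k$ gaps between them are at most $2N/k$. So this block contributes at least

$$\frac{k}{4N}\min_{1\le d\le2N/k}\langle dx\rangle \tag{15}$$

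to (2). It follows that *every set of positive upper density is determining at every irrational level.* Moreover, by (3), for irrational $x$, $F\ne G$ and $\varepsilon>0$, the orders with

$$|Q_\alpha^+(x;F)-Q_\alpha^+(x;G)|\le e^{-(\tau+\varepsilon)\alpha}$$

have density zero.

If $x$ is an algebraic irrational, Roth's theorem gives $\langle dx\rangle\ge c_\eta d^{-1-\eta}$ for every $\eta>0$. By (15), it is then enough that $A$ have at least $N/(\log N)^b$ elements in each large dyadic block $[N,2N)$, for some $b<1/2$.

**Example 3 (prime sample sizes).** Let $A=\{\alpha:\alpha+1\text{ is prime}\}$. Then *$A$ is determining at $x$ if and only if $x\ne1/2$.*

At $x=1/2$ we have $s_\alpha=0$ with one exception, so $A$ is not determining. Let $x=p/q$ in lowest terms with $q\ge3$. The primes congruent to $1$ and to $-1$ modulo $q$ give different values of $s_\alpha$, and neither class is thin, by Dirichlet's theorem. So the last part of Example 1 applies.

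Now let $x$ be irrational. For large $N$ there are at least $N/(2\log N)$ gaps between consecutive primes in $[N,2N)$, and at most $N/(4\log N)$ of them exceed $H=4\log N$. We use two standard estimates [19, Chs. 2 and 3], in which $\varphi$ is Euler's function. The number of primes $p\le2N$ with $p+d$ prime is at most $C\frac{d}{\varphi(d)}N/\log^2N$, and $\sum_{d\le H}(d/\varphi(d))^2\le CH$.

By equidistribution, for fixed $\eta>0$ and large $N$, at most $3\eta H$ positive integers $d\le H$ have $\langle dx\rangle<\eta$. By the Cauchy–Schwarz inequality, at most $C\sqrt\eta\,N/\log N$ gaps have such a length. For small $\eta$ this leaves at least $N/(8\log N)$ gaps with $\langle dx\rangle\ge\eta$. Thus the block contributes at least $\eta/(16\log N)$ to (2), and the sum over $N=2^k$ diverges.

We have not decided whether an irrational level can be exceptional for some set $A$ with $\sum_{\alpha\in A}1/\alpha=\infty$. By Theorem 1, any such pair must satisfy $W(A,x)<\infty$.
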